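# Many-Target Limits for the Particle PHD Filter with Static, Long-Lived Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The particle PHD (Probability Hypothesis Density) filter is run with $N$ particles per estimated target, and its convergence theory fixes the model and lets $N$ grow. This article lets the number of targets grow instead. The model is correctly specified: targets with static states are born at a fixed rate, and the sensor has finitely many resolution cells. The survival probability tends to one, so the mean lifetime and the mean number of targets $T$ grow together. We find the limit of the filter over a number of scans of order $T$. It is deterministic for the exact recursion, or if $N\to\infty$ at any rate. It is a diffusion if $N$ is fixed, the state space is finite and births are frequent enough. The limit need not be the true intensity. With one resolution cell and any non-constant detection probability in $(0,1)$, even the exact recursion overestimates the number of targets by a constant factor in the long run. Under an integrability condition, and below an explicit birth rate, a positive fraction of its mass collects at a single point. Exponentiating the update weights removes the deterministic drift.**

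## I. Introduction

The Probability Hypothesis Density (PHD) filter [1] replaces the multiple-target posterior by an intensity measure, whose mass $\hat T$ estimates the number of targets. In the particle implementation of Vo *et al.* [2], as adapted by Clark and Bell [3], each resampling draws $N\cdot int(\hat T)$ particles. The parameter $N$ is thus the number of particles per target.

Convergence of the particles to the PHD recursion is proved in [2] and [3], and a central limit theorem in [4]. These results fix the model and the time, and the discussion in [3] takes $N$ much larger than the number of targets. Caron *et al.* [5] obtain time-uniform bounds when clutter is low and the detection probability and birth rate are high. Whitehouse *et al.* [6] show that a class of filters containing a discrete-state PHD filter becomes accurate for large populations, with the horizon and survival probabilities fixed.

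This article asks what the filter does when targets are numerous because they live for a long time. We take static states, Poisson births at a fixed rate and a sensor with finitely many cells, and follow the filter for a time comparable to a target's lifetime. We know of no earlier analysis of this regime. The large-population accuracy of [6] does not extend to it. Theorems 1 and 2 identify the limit for $N\to\infty$ and, on finite state spaces with enough births, for fixed $N$. Theorems 3–5 treat a single cell with a non-constant detection probability. There the relative error of $\hat T$ stays of order one, although an estimator that ignores the data has relative error $T^{-1/2}$.

The cause is a second-order effect. Each scan multiplies the intensity at $x$ by a weight $1+w(x)$, with $w$ of order $T^{-1/2}$. Feedback from the data keeps the sum of the terms $w(x)$ bounded. But $\log(1+w)\approx w-w^2/2$, and over $T$ scans the squares add up to order one. Mass therefore leaves the states whose weights fluctuate most, as far as the data allow.

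Several of the ideas come from other subjects. The PHD update is one step of the Shepp–Vardi EM algorithm [7]. Noise-induced motion along a manifold of equilibria was studied in [8], [9], and for stochastic gradient descent in [10]. Selection against fluctuating growth is classical in genetics [11]. The point mass in Theorem 4 is of the type found in Kingman's house-of-cards model [12], [13]. Point masses also arise when EM is applied to one sufficiently noisy data set [14]; here, by contrast, the true intensity fits the limiting data exactly.

Sections II and III give the notation and the model, and Section IV the algorithm. Section V states the results, which are proved in the appendices.

## II. Point Processes

The state space $E$ is a compact metric space, and a finite set of targets is identified with its counting measure. For a finite measure $\mu$ and a scalar, vector or matrix function $f$, write $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(1)$. Measures carry the weak topology unless the total variation norm $\|\cdot\|_{TV}$ is mentioned. Symmetric matrices are ordered as quadratic forms.

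Let $X$ be a Poisson process with intensity $T\pi$, and let $f$ be bounded. Then

$$\sqrt T\,\big(X(f)/T-\pi(f)\big) \tag{1}$$

has mean zero, and each of its moments is bounded uniformly in $T\ge1$.

## III. Multiple Target Tracking Model

Fix a probability measure $\pi$ on $E$ and a birth rate $\beta>0$. The initial targets $X_0$ are Poisson with intensity $T\pi$. Between scans, each target survives independently with probability

$$P_S=1-\beta/T$$

and keeps its state, and new targets arrive as a Poisson process with intensity $\beta\pi$. Each $X_t$ is then Poisson with intensity $T\pi$, and the mean lifetime is $T/\beta$. A state might be the position of a landmark, a class, or a reflectivity.

The sensor has cells $z=1,\dots,m$. At each scan $t\ge0$, independently, a target at $x$ gives one measurement in cell $z$ with probability $\psi_z(x)=P_D(x)g(z|x)$. It is missed with probability $1-P_D(x)$. Clutter in cell $z$ is Poisson with mean $T\kappa_z$, where $\kappa_z\ge0$. The count $Z_t(z)$ is therefore Poisson with mean $Tq_z$, where $q_z=\kappa_z+\pi(\psi_z)$.

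By (1) and Jensen's inequality, $X_t(f)/T$ and its Bayes estimate are both within order $T^{-1/2}$ of $\pi(f)$ at every time. A filter is thus correct to leading order exactly when its intensity, divided by $T$, tends to $\pi$.

### A. The PHD Filter

For this model the recursion of [1] starts from $D_{0|-1}=T\pi$ and reads

$$D_{t|t}=W_tD_{t|t-1},\qquad D_{t+1|t}=P_SD_{t|t}+\beta\pi, \tag{2}$$

$$W_t=1-P_D+\sum_{z}\frac{Z_t(z)\,\psi_z}{T\kappa_z+D_{t|t-1}(\psi_z)}. \tag{3}$$

A ratio with zero denominator is read as zero. The estimated number of targets is $\hat T_t=|D_{t|t}|$.

## IV. Particle PHD Filter Algorithm

We use the algorithm of [3], with the model's own transition and birth laws as proposals and with at least $N$ particles retained. The symbols $D_{t|t-1}$, $D_{t|t}$ and $\hat T_t$ also denote the particle versions.

**Step 0:** *Initialization.* Draw $N\cdot int(T)$ independent particles from $\pi$, with equal weights summing to $T$. Here $int$ is the nearest integer. Go to Step 2.

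**Step 1:** *Prediction.* Multiply each weight by $P_S$. Add $M$ independent particles from $\pi$, each of weight $\beta/M$.

**Step 2:** *Update.* Multiply each weight by (3), computed from the current particle measure. The result is $D_{t|t}$.

**Step 3:** *Resampling.* Draw $N_t=N\max(1,int(\hat T_t))$ particles independently from $D_{t|t}/\hat T_t$, each of weight $\hat T_t/N_t$. If $\hat T_t=0$, keep the zero measure. Return to Step 1.

## V. Limits for the Particle PHD Filter Algorithm

### A. Criteria and Notation

The following conditions hold throughout.

- The measure $\pi$ has full support. The functions $\psi_1,\dots,\psi_m$ are continuous and linearly independent, with span $V$.
- The quantities $\pi,\beta,\psi,\kappa$ are fixed, and $T\to\infty$.
- The number $M\ge1$ is arbitrary. Either $N$ is fixed or $N\to\infty$, and $\varepsilon=\lim 1/N$. The exact recursion (2) counts as $N=\infty$.

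Put $a_z=\psi_z/\sqrt{q_z}$ and $a=(a_1,\dots,a_m)^\top$, and define

$$K(p)=p(aa^\top),\qquad \Sigma=I-K(\pi),\qquad \Gamma_p(f)=p(ff^\top)-\frac{p(f)p(f)^\top}{|p|},$$

with $\Gamma_0=0$. The non-degenerate intensities that predict the correct mean counts form the set

$$\mathcal P=\{p:\ p(a)=\pi(a),\ K(p)>0\}.$$

For $p\in\mathcal P$ and $K=K(p)$, define the matrix $S(p)$ and the *penalty* $c_p$ by

$$S=(I-K)S(I-K)+K\Sigma K+\varepsilon\,\Gamma_p(a), \tag{4}$$

$$c_p(x)=\tfrac12\,a(x)^\top\big(\Sigma+S(p)\big)a(x). \tag{5}$$

Let $\Pi_pf=f-a^\top K(p)^{-1}p(af)$ be the residual of $f$ after projection onto $V$ in $L^2(p)$.

Let $\mathcal U$ be the set of finite measures $\mu$ for which $\mu^*=e^{\theta(\mu)\cdot a}\mu$ lies in $\mathcal P$ for some $\theta(\mu)\in\mathbb R^m$. The measure $\mu^*$ is Csiszár's $I$-projection [15]. Finally, let $H(p)=|p|-1-\pi(\log f)$, where $f$ is the density of the absolutely continuous part of $p$ with respect to $\pi$.

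**Lemma 0**

(a) For $p\in\mathcal P$ we have $K(p)\le I$, equation (4) has a unique solution, and $0\le c_p\le\frac32|a|^2$.

(b) The set $\mathcal U$ is open and contains every measure of full support. The vector $\theta(\mu)$ is unique and continuous in $\mu$. For each compact $\mathcal C\subset\mathcal U$ there is $c>0$ such that

$$|\mu(ae^{\theta\cdot a})-\pi(a)|\ge c\min(1,|\theta-\theta(\mu)|)\qquad(\mu\in\mathcal C,\ \theta\in\mathbb R^m).$$

(c) Each set $\{H\le\ell\}$ is compact and consists of measures of full support.

### B. Convergence to the Limit Equations

Put $p_t=D_{t|t-1}/T$. Then $W_t=1+a\cdot r_t$, where

$$r_{t,z}=\sqrt{q_z}\left(\frac{Z_t(z)/T}{\kappa_z+p_t(\psi_z)}-1\right).$$

We remove the first-order effect of the weights by setting

$$\theta_t=\sum_{j<t}r_j,\qquad \mu_t=e^{-\theta_t\cdot a}p_t.$$

Fix $L>0$, a compact set $\mathcal C\subset\mathcal U$, and a sufficiently small $\delta>0$ depending on $\mathcal C$. Let $\tau$ be the first $t$ at which $\mu_t\notin\mathcal C$, or $|p_t(a)-\pi(a)|>\delta$, or $t>LT$. Write $Y_t=\mathcal O(y)$ if, for every $k$, the $L^k$ norm of $Y_t1_{t<\tau}$ is at most $C_ky$, uniformly in $t$ and $T$.

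**Lemma 1**

We have $p_{t+1}(a)-\pi(a)=\mathcal O(T^{-1/2})$ and $r_t=\mathcal O(T^{-1/2})$. Moreover, $\mathbb P(|p_\tau(a)-\pi(a)|>\delta)\to0$.

**Lemma 2**

For $\varphi\in C(E)$, in probability,

$$\max_{t\le\tau}\Big|\sum_{j<t}\Big\{\tfrac12\mu_j\big(\varphi\,(a\cdot r_j)^2\big)-\tfrac1T\mu_j\big(\varphi\,c_{\mu_j^*}\big)\Big\}\Big|\to0.$$

**Lemma 3**

Let $\mathcal B(\mu)=\beta e^{-\theta(\mu)\cdot a}\pi-(\beta+c_{\mu^*})\mu$. For $\varphi\in C(E)$,

$$\mu_t(\varphi)=\mu_0(\varphi)+\frac1T\sum_{j<t}\mathcal B(\mu_j)(\varphi)+\mathcal M_t(\varphi)+o(1).$$

Here $\mathcal M_{t\wedge\tau}(\varphi)$ is a martingale, linear in $\varphi$, with increments $\mathcal O(T^{-1/2})$ and predictable quadratic variation

$$\frac\varepsilon T\sum_{j<t}\Gamma_{\mu_j^*}\big(e^{-\theta(\mu_j)\cdot a}\varphi\big)+o(1).$$

Both $o(1)$ terms tend to zero in probability, uniformly in $t\le\tau$. So do $\|p_t-\mu_t^*\|_{TV}$ and $\|D_{t|t}/T-\mu_t^*\|_{TV}$, uniformly in $t<\tau$.

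In particular, the filter is correct to leading order for $o(T)$ scans, even with $N=M=1$. The next two theorems describe what happens afterwards.

**Theorem 1**

Let $\varepsilon=0$. From each $\rho_0\in\mathcal P$ of full support, the equation

$$\frac{d\rho_s}{ds}=\beta(\pi-\rho_s)-\big(\Pi_{\rho_s}c_{\rho_s}\big)\rho_s \tag{6}$$

has a unique solution in $\mathcal P$ for all $s\ge0$. Take $\rho_0=\pi$. Then, for every $L$ and every $\varphi\in C(E)$,

$$\max_{t\le LT}\big|D_{t|t}(\varphi)/T-\rho_{t/T}(\varphi)\big|\to0\quad\text{in probability.}$$

We have $\rho_s=\pi$ for all $s$ if and only if the function

$$c_\pi=a^\top\big(I-K(\pi)\big)\big(2I-K(\pi)\big)^{-1}a$$

belongs to $V$.

The criterion holds if $E$ has exactly $m$ points. It fails if $P_D<1$ and some $a(x)$ lies strictly between two other values of $a$, because $c_\pi$ is then a strictly convex function of $a$.

**Theorem 2**

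Let $E$ be finite with more than $m$ points. Let $N$ be fixed, with $2N\beta\pi_x\ge1$ for all $x$. Then $s\mapsto D_{\lfloor sT\rfloor|\lfloor sT\rfloor}/T$ converges in law, as a process, to a diffusion $\rho$ on $\mathcal P_+=\{p\in\mathcal P:\text{all }p_x>0\}$ with $\rho_0=\pi$. For every $v\in\mathbb R^E$ orthogonal to $V$,

$$\begin{aligned}d\sum_xv_x\log\rho_x={}&\sum_xv_x\Big(\frac{\beta\pi_x-\frac1{2N}}{\rho_x}-\beta+\frac1{2N|\rho|}-c_\rho(x)\Big)ds\\&+\frac1{\sqrt N}\sum_xv_x\Big(\frac{dB_x}{\sqrt{\rho_x}}-\sum_y\frac{\sqrt{\rho_y}}{|\rho|}\,dB_y\Big),\end{aligned} \tag{7}$$

where the $B_x$ are independent Brownian motions. These equations determine $\rho$.

Suppose also that $P_D$ is constant, that $\kappa=0$, and that $\Sigma$ acts as a scalar $\sigma$ on the vectors orthogonal to $(\sqrt{q_z})_z$. The last condition is automatic for $m\le2$. Then $\rho$ is reversible for the law on $\mathcal P_+$ with Lebesgue density proportional to

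$$\Psi(p)=\det\big(2I-K(p)\big)^{2N\sigma+1}\prod_xp_x^{\,2N\beta\pi_x-1}. \tag{8}$$

The product in (8) is Wright's Dirichlet density [16, Ch. 10], restricted to the intensities that fit the data. The determinant comes from the PHD update. The number $M$ appears in neither limit.

### C. The Estimated Number of Targets

In this subsection $m=1$ and $\varepsilon=0$. The function $\psi=P_D$ is non-constant, with values in $(0,1)$. Put $\bar\psi=\pi(\psi)$, $\psi_0=\min\psi$ and $\sigma=1-\pi(\psi^2)/q>0$.

**Theorem 3**

The solution of (6) from $\pi$ satisfies $|\rho_s|>1$ for every $s>0$. From every $\rho_0\in\mathcal P$ of full support, $|\rho_s|$ converges as $s\to\infty$ to the same number $\Lambda>1$, and

$$\frac{\bar\psi}{\psi_0+2q\beta/(\sigma\psi_0)}\le\Lambda<\frac{\bar\psi}{\psi_0}. \tag{9}$$

Thus $\Lambda\to\bar\psi/\psi_0$ as $\beta\to0$. The filter explains the data by too many targets of the least detectable kind.

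For example, take two equally common classes with detection probabilities $0.3$ and $0.9$, no clutter, and $\beta=45/826\approx0.054$. The equilibrium of (6) is $(5/4,1/4)$, whereas $\pi=(1/2,1/2)$. The count is 50% too high.

**Theorem 4**

Suppose that $\psi$ attains its minimum only at $x_0$, and that $\pi(\{x_0\})=0$.

(a) If $\pi(1/(\psi-\psi_0))=\infty$, no limit point of $\rho_s$ as $s\to\infty$ has an atom at $x_0$.

(b) Otherwise, for $0\le y<\psi_0$ put

$$f_y=\frac{y\psi_0}{(\psi-\psi_0)(\psi-y)},\qquad y_c=\sup\{y<\psi_0:\pi(\psi f_y)<\bar\psi\}.$$

Then $y_c>0$, and the function

$$b(y)=\frac{\sigma\psi_0y}{2q-\psi_0\,\pi\big(\psi^2/(\psi-y)\big)}$$

increases continuously on $[0,y_c)$ from $0$ to a finite limit $\beta_c>0$. If $\beta=b(y)<\beta_c$ with $y<y_c$, then from every $\rho_0\in\mathcal P$ of full support,

$$\rho_s\to p^y:=f_y\,\pi+\frac{\bar\psi-\pi(\psi f_y)}{\psi_0}\,\delta_{x_0}, \tag{10}$$

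and the atom is positive. If $\beta>\beta_c$, no limit point has an atom at $x_0$.

Suppose $E\subset\mathbb R^d$, the minimum is interior and non-degenerate, and $\pi$ has a positive continuous density near it. Then case (b) occurs exactly when $d\ge3$.

Theorems 3 and 4 let $T\to\infty$ before the time. For the exact recursion, the error persists over arbitrarily long runs.

**Theorem 5**

Consider the exact recursion (2). Let $n=n(T)$ satisfy $n/T\to\infty$, and let $U$ be an independent uniform time in $\{0,\dots,n-1\}$. Then $\hat T_U/T\to\Lambda$ in probability. In case (b) of Theorem 4 with $\beta<\beta_c$, also $D_{U|U}/T\to p^y$ in probability.

### D. Removing the Drift

We return to general $m$. The following modification is the exponentiated gradient update, of which EM is a first-order approximation [17].

**Theorem 6**

Replace $W_t$ by $\exp(W_t-1)$ in (2) and in Step 2, and let $\varepsilon=0$. Then, for every $L$ and every $\varphi\in C(E)$,

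$$\max_{t\le LT}\big|D_{t|t}(\varphi)/T-\pi(\varphi)\big|\to0\quad\text{in probability.}$$

## VI. Discussion

In this model, one particle per target gives the right intensity to leading order for $o(T)$ scans. Over a target's lifetime, more particles remove the random part of the error but leave the drift in (6). This does not conflict with [2]–[5], which compare the particles with the PHD recursion, since the drift belongs to the recursion itself. It suggests caution when poorly observed static quantities are added to the state, as detection probabilities are in [18].

The proofs cover static states and finitely many cells. The fixed-$N$ limit is proved only on finite state spaces, and the long-time behaviour of (6) only for one cell. Theorem 5 is not proved for the particle filter. Theorem 6 concerns large counts and says nothing about sparse scenes.

## Appendix I: Proofs of the Limit Theorems

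Let $\mathcal F_t$ be the history just before scan $t$, including $X_t$ and $p_t$. Put $\tilde p_t=D_{t|t}/T$. Let $\zeta_t$ be the resampling error divided by $T$, and let $\pi_t$ be the empirical law of the birth particles. For the exact recursion, $\zeta_t=0$ and $\pi_t=\pi$. With $h(y)=(1+y)e^{-y}$,

$$p_{t+1}=P_S\big[(1+a\cdot r_t)p_t+\zeta_t\big]+\frac\beta T\pi_{t+1}, \tag{11}$$

$$\mu_{t+1}=P_S\big[h(a\cdot r_t)\mu_t+e^{-\theta_{t+1}\cdot a}\zeta_t\big]+\frac\beta Te^{-\theta_{t+1}\cdot a}\pi_{t+1}. \tag{12}$$

Condition on $\mathcal F_t$ and $Z_t$, and let $f$ be a bounded function determined by them, with supremum norm $\|f\|$. Then $\zeta_t(f)$ is a centred sum of $N_t$ independent terms. Note that $|\hat T_t-N_t/N|\le1$ and $\hat T_t\le2N_t/N$. The Marcinkiewicz–Zygmund inequality and a direct calculation give the conditional bounds

$$\|\zeta_t(f)\|_k\le C_k\|f\|\sqrt{\frac{|\tilde p_t|}{NT}},\qquad \operatorname{Var}\zeta_t(f)=\frac{|\tilde p_t|}{N_t}\Gamma_{\tilde p_t}(f)=\frac{\Gamma_{\tilde p_t}(f)}{NT}+O\Big(\frac{\|f\|^2}{T^2}\Big). \tag{13}$$

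Since $\Gamma_p(f)=\min_{|y|\le\|f\|}p((f-y)^2)$, the map $p\mapsto\Gamma_p(f)$ is Lipschitz in total variation.

### A. Proof of Lemma 0

(a) By Cauchy–Schwarz, $(v\cdot a)^2\le P_D\sum_zv_z^2\psi_z/q_z$. Integrating against $p$, and using $p(\psi_z)\le q_z$, gives $K(p)\le(\max P_D)I\le I$. Thus $\|I-K\|<1$, and the unique solution of (4) is

$$S=\sum_{j\ge0}(I-K)^j\big(K\Sigma K+\varepsilon\Gamma_p(a)\big)(I-K)^j.$$

We have $0\le\Sigma\le I$ and $0\le\Gamma_p(a)\le K$. Hence $0\le S\le(K+\varepsilon I)(2I-K)^{-1}\le2I$.

(b) Put $\Phi_\mu(\theta)=\mu(e^{\theta\cdot a})-\theta\cdot\pi(a)$. Its Hessian is $K(e^{\theta\cdot a}\mu)$. So $\mu\in\mathcal U$ exactly when $K(\mu)>0$ and the strictly convex function $\Phi_\mu$ has a minimizer, which is then $\theta(\mu)$.

Let $\mu$ have full support, so that $K(\mu)>0$, and let $v\ne0$. If $v\cdot a$ is positive somewhere, $\Phi_\mu$ grows exponentially in the direction $v$. Otherwise $v\cdot\pi(a)<0$, and it grows linearly. Hence a minimizer exists.

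Weak convergence of $\mu$ implies locally uniform convergence of $\Phi_\mu$ and its derivatives. This gives openness and continuity. On $\mathcal C$, the Hessian is at least $cI$ throughout the unit ball about $\theta(\mu)$. Convexity then gives the stated gradient bound. It also shows that $\Phi_\mu(\theta)\to\infty$ as $|\theta|\to\infty$, uniformly on $\mathcal C$.

(c) We have $H(p)=|p|-1-\log|p|+KL(\pi\,\|\,p/|p|)$. Relative entropy is nonnegative and lower semicontinuous, and is finite only if $\pi\ll p$. ∎

### B. Proof of Lemma 1

Put $K_t=K(p_t)$ and

$$u_t=\sqrt T\big(p_t(a)-\pi(a)\big),\quad w_{t,z}=\frac{Z_t(z)-Tq_z}{\sqrt{Tq_z}},\quad J_t=\operatorname{diag}\frac{q_z}{\kappa_z+p_t(\psi_z)}.$$

The moments of $w_t$ and $u_0$ are bounded. Lemmas 1–3 use no other property of $p_0$. For $t<\tau$ we have $\sqrt T\,r_t=J_t(w_t-u_t)$, so (11) gives

$$u_{t+1}=P_S\big[(I-K_tJ_t)u_t+K_tJ_tw_t+\sqrt T\zeta_t(a)\big]+\frac\beta{\sqrt T}(\pi_{t+1}-\pi)(a). \tag{14}$$

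For small $\delta$ and $t<\tau$, Lemma 0(b) shows that $\theta_t$ and $|p_t|$ are bounded, and that

$$|\theta_t-\theta(\mu_t)|+\|p_t-\mu_t^*\|_{TV}+\|J_t-I\|\le C|u_t|/\sqrt T\le C\delta. \tag{15}$$

On $\mathcal C$ we have $k_0I\le K(\mu^*)\le I$ for some $k_0>0$. Choose $\delta$ so small that $\|I-K_tJ_t\|\le1-k_0/2$ for $t<\tau$.

Since $|r_t|\le C(1+|w_t|)$, we have $|\tilde p_t|=\mathcal O(1)$. By (13), $\sqrt T\zeta_t(a)=\mathcal O(1)$. Therefore

$$\|u_{t+1}1_{t<\tau}\|_k\le(1-k_0/2)\|u_t1_{t-1<\tau}\|_k+C_k,$$

and these norms are bounded. This proves the two moment bounds. Taking $k=4$ and summing Markov's inequality over $t\le LT+1$ bounds the probability in the lemma by $C/T$. ∎

### C. Proof of Lemma 2

The same targets are seen at successive scans, so the $w_t$ are not martingale differences. Put

$$v_t=\sqrt T\big(X_t(a)/T-\pi(a)\big),\qquad \xi_t=w_t-v_t,\qquad e_t=u_t-v_t.$$

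All three are $\mathcal O(1)$. The numbers of births and of deaths in one step are each Poisson with mean $\beta$, so $v_{t+1}-v_t=\mathcal O(T^{-1/2})$. Given $\mathcal F_t$, the vector $\xi_t$ has mean zero and covariance

$$\operatorname{diag}\frac{T\kappa_z+X_t(\psi_z)}{Tq_z}-\frac{X_t(aa^\top)}T=\Sigma+\mathcal O(T^{-1/2}).$$

By Lemma 1, (14) and (15),

$$\sqrt T\,r_t=\xi_t-e_t+\mathcal O(T^{-1/2}),$$

$$e_{t+1}=(I-K_t)e_t+K_t\xi_t+\sqrt T\zeta_t(a)+\mathcal O(T^{-1/2}).$$

Take outer products and use (13), noting that $\zeta_t(a)$ is centred given $\mathcal F_t$ and $\xi_t$. This gives

$$Tr_tr_t^\top=\Sigma+e_te_t^\top+\Delta_t+\mathcal O(T^{-1/2}), \tag{16}$$

$$e_{t+1}e_{t+1}^\top=(I-K_t)e_te_t^\top(I-K_t)+K_t\Sigma K_t+\tfrac1N\Gamma_{p_t}(a)+\Delta_t'+\mathcal O(T^{-1/2}), \tag{17}$$

where $\Delta_t1_{t<\tau}$ and $\Delta_t'1_{t<\tau}$ are martingale differences with bounded moments.

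Divide time into blocks of length $l=\lfloor T^{1/3}\rfloor$, and consider a block $[i,i+l)$ on the event $i+l\le\tau$. Since $a\cdot r_t\ge-1$, the function $e^{-\theta_{t+1}\cdot a}$ is bounded for $t<\tau$. By (11)–(13), for fixed $f\in C(E)$ both $p_t(f)$ and $\mu_t(f)$ have increments $\mathcal O(T^{-1/2})$. So they vary by $\mathcal O(T^{-1/6})$ within the block. By (15), the matrices $K_t$, $\Gamma_{p_t}(a)$ and $S(\mu_t^*)$ are within $\mathcal O(T^{-1/6})$ of their values at $\mu_i^*$.

Average (17) over the block. By Burkholder's inequality, the martingale average has $L^k$ norm $O(l^{-1/2})$. Shifting the index on the left costs $O(1/l)$. Hence the block average of $e_te_t^\top$ solves (4) at $p=\mu_i^*$, up to an error of $L^k$ norm $O(T^{-1/6}+|1/N-\varepsilon|)$.

The inverse of $S\mapsto S-(I-K)S(I-K)$ has norm at most $1/k_0$. By (16), the block average of $Tr_tr_t^\top$ is therefore $\Sigma+S(\mu_i^*)$, with an error of the same order.

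Each complete block thus contributes $o(l/T)$ in $L^1$ to the sum in the lemma, uniformly over the $O(T/l)$ blocks. An incomplete block contributes at most $Cl(T^{-1}+\max_{t<\tau}|r_t|^2)$. By Lemma 1 with eighth moments, this has mean $O(lT^{-3/4})$, which tends to zero. ∎

### D. Proof of Lemma 3

For $y\ge-1$ we have $|h(y)-1+y^2/2|\le C|y|^3$. By Lemma 1 and (15), $e^{-\theta_{t+1}\cdot a}=e^{-\theta(\mu_t)\cdot a}+\mathcal O(T^{-1/2})$ in the supremum norm. So (12) gives

$$\begin{aligned}\mu_{t+1}(\varphi)-\mu_t(\varphi)={}&\frac\beta T\big[\pi(e^{-\theta(\mu_t)\cdot a}\varphi)-\mu_t(\varphi)\big]-\tfrac12\mu_t\big(\varphi(a\cdot r_t)^2\big)\\&+P_S\zeta_t(e^{-\theta_{t+1}\cdot a}\varphi)+\frac\beta T(\pi_{t+1}-\pi)(e^{-\theta_{t+1}\cdot a}\varphi)+\mathcal O(T^{-3/2}).\end{aligned}$$

By Lemma 2, the first line sums to the stated drift. The vector $\theta_{t+1}$ is known before resampling, so the next two terms are martingale differences. The first defines $\mathcal M$, and (13) gives its increments and quadratic variation. The second is bounded by $C/T$ for every $M$, so its partial sums are $O(T^{-1/2})$ by Doob's inequality.

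Finally, both total variation distances are $\mathcal O(T^{-1/2})$. Fourth moments show that their maxima over $t<\tau$ tend to zero. ∎

### E. Proof of Theorem 1

We first solve $\dot\mu=\mathcal B(\mu)$, with $\mu(0)$ in a compact set $\mathcal C_0$ of measures of full support. By the implicit function theorem, $\theta$ and $\mathcal B$ extend smoothly to a total variation neighbourhood of each point of $\mathcal U$ in the signed measures. So there is a unique local solution. Variation of constants and Lemma 0(a) give $\mu(s)\ge e^{-Cs}\mu(0)$.

Write $\theta(s)=\theta(\mu(s))$. As $\theta(s)$ minimizes $\Phi_{\mu(s)}$,

$$\frac d{ds}\Phi_{\mu(s)}(\theta(s))=\dot\mu(e^{\theta\cdot a})=\beta-\mu^*(\beta+c_{\mu^*})\le\beta.$$

For $s\le L$ it follows that $\Phi_{e^{-CL}\mu(0)}(\theta(s))\le|\mu(0)|+\beta L$. By the uniform growth of $\Phi$ shown in the proof of Lemma 0(b), $\theta(s)$ is bounded. Hence so are $|\mu(s)|$ and $\|\dot\mu\|_{TV}$. The solution therefore extends to $[0,L]$, and all solutions from $\mathcal C_0$ remain in one compact set of measures of full support. Let $\mathcal C\subset\mathcal U$ be a compact neighbourhood of that set.

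The measure $\rho=\mu^*$ satisfies $\dot\rho=\beta\pi-(\beta+c_\rho-\dot\theta\cdot a)\rho$. The constraint $\dot\rho(a)=0$ gives $\dot\theta=K(\rho)^{-1}\rho(ac_\rho)$, and this is (6). Its solution is unique because the right side is locally Lipschitz in total variation.

Now suppose that $u_0$ has bounded moments and that $p_0$ converges in law to a random element of $\mathcal C_0$. By Lemma 3, the pairs $(\mu_{\lfloor\cdot\,T\rfloor\wedge\tau},\tau/T)$ are tight, with continuous limit paths. The martingale vanishes because $\varepsilon=0$, and $\mathcal B$ is weakly continuous. So every limit satisfies

$$\mu(s)=\mu(0)+\int_0^{s\wedge\tau_\infty}\mathcal B(\mu(s'))\,ds'.$$

Such a path is Lipschitz in total variation. By Gronwall's inequality it agrees with the solution above until $\tau_\infty$, so it ends in the interior of $\mathcal C$. Thus $\mathbb P(\mu_\tau\notin\mathcal C)\to0$, and Lemma 1 gives $\mathbb P(\tau>LT)\to1$. The last part of Lemma 3 transfers the convergence to $p_t$ and $D_{t|t}/T$. The theorem is the case $\mathcal C_0=\{\pi\}$.

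Finally, $\pi$ is an equilibrium exactly when $\Pi_\pi c_\pi=0$, that is, when $c_\pi\in V$. At $p=\pi$ the matrix $\Sigma=I-K$ commutes with $K$, and (4) gives $\Sigma+S=2(I-K)(2I-K)^{-1}$. ∎

### F. Proof of Theorem 2

On the open positive orthant, with $\rho=\mu^*$, consider

$$d\mu_x=\mathcal B(\mu)_x\,ds+\frac{\mu_x}{\sqrt N}\Big(\frac{dB_x}{\sqrt{\rho_x}}-\sum_y\frac{\sqrt{\rho_y}}{|\rho|}\,dB_y\Big). \tag{18}$$

Its coefficients are smooth, and its drift and covariance are those in Lemma 3. By Itô's formula, $d\log\mu_x$ is the coefficient of $v_x$ on the right of (7). Since $\log\rho-\log\mu\in V$, equation (7) follows.

Let the columns of $A$ be a basis of $V^\perp$. By Lemma 0(b), $p\mapsto\chi=A^\top\log p$ is a smooth bijection from $\mathcal P_+$ onto Euclidean space, with smooth inverse. So (7) determines $\rho$.

*Non-explosion.* As a function of $\eta=\log\mu$, the quantity $H(\mu^*)$ equals, up to a constant,

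$$\min_\theta\sum_x\big[e^{\eta_x+\theta\cdot a(x)}-\pi_x(\eta_x+\theta\cdot a(x))\big].$$

Its gradient is $\rho-\pi$, and its Hessian is at most $\operatorname{diag}(\rho)$. The covariance of $d\eta$ is at most $N^{-1}\operatorname{diag}(1/\rho)\,ds$, so the second-order Itô term is at most $\#E/(2N)$. Because $\beta\pi_x\ge1/(2N)$ and $c_\rho\ge0$, the first-order term is at most $2\beta+1/(2N)+\pi(c_\rho)$.

Thus the nonnegative process $H(\rho_s)$ has drift bounded above, and cannot blow up in finite time. While it is bounded, the coefficients of $d\eta$ are bounded. So (18) has a unique global solution.

*Convergence.* By Lemma 3, the stopped processes are tight with continuous limits. Taylor's formula shows that every limit solves the martingale problem for (18) until it leaves the interior of $\mathcal C$. This stopped problem has a unique solution, since the coefficients are smooth. By non-explosion we may let $\mathcal C$ exhaust the orthant. This is the usual localization argument [16, §§4.6, 7.4].

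*Invariant law.* Under the additional assumptions, put $\omega=(\sqrt{q_z})_z=\pi(a)$ and $a^\circ=a-\omega$. Then $\omega\cdot a=|\omega|^2=P_D$, so $1\in V$ and $a^\circ\perp\omega$. On $\mathcal P$ we have $|p|=1$ and

$$K(p)=\omega\omega^\top+K^\circ,\qquad K^\circ=p(a^\circ a^{\circ\top})=\Gamma_p(a).$$

Equation (4) is therefore block diagonal. On $\omega^\perp$ it gives $\Sigma+S=(2\sigma+1/N)(2I-K^\circ)^{-1}$. Hence, up to a term independent of $x$,

$$c_p(x)=-\frac{2N\sigma+1}{2N}\,\frac{\partial}{\partial p_x}\log\det(2I-K^\circ).$$

On $\mathcal P$, this determinant is a constant multiple of $\det(2I-K(p))$.

Write $p=\pi+Ay$ and $G=\partial\chi/\partial y=A^\top\operatorname{diag}(1/p)A$. Since $A^\top1=0$, equation (7) says that $\chi$ has drift $\frac1{2N}\nabla_y\log\Psi$ and covariance $G/N$. The generator is

$$\frac1{2N}\big[\operatorname{tr}(G\nabla_\chi^2f)+\nabla_y\log\Psi\cdot\nabla_\chi f\big]=\frac1{2N\Psi}\operatorname{div}_y\big(\Psi G^{-1}\nabla_yf\big).$$

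So the diffusion killed on leaving a smooth, relatively compact domain is symmetric for $\Psi\,dy$. Let the domain increase to $\mathcal P_+$. By non-explosion, $\rho$ is reversible for this finite measure. ∎

### G. Proof of Theorem 6

The weight is now $e^{a\cdot r_t}$. For $t<\tau$, this adds to (14) a term bounded by

$$C\sqrt T|r_t|^2e^{C|r_t|}\le CT^{-1/2}\big(|u_t|^2+|w_t|^2\big)e^{C|w_t|/\sqrt T}.$$

We have $|u_t|\le\delta\sqrt T$. Also $\sqrt T(e^{C|w_t|/\sqrt T}-1)=\mathcal O(1)$, because the counts are Poisson. The added term is therefore at most $C\delta|u_t|+\mathcal O(1)$, and $|\tilde p_t|=\mathcal O(1)$ as before. For smaller $\delta$, the proof of Lemma 1 still applies.

Equation (12) now holds with $h\equiv1$. Lemma 2 is not needed, and the proofs of Lemma 3 and Theorem 1 apply with $c_p=0$. The limit equation is $\dot\rho=\beta(\pi-\rho)$, whose solution from $\pi$ is constant. ∎

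## Appendix II: Proofs for the Estimated Number of Targets

For $m=1$, equation (4) gives $\Sigma+S(p)=2\sigma/(2-K(p))$. So (6) becomes $\dot\rho=\beta\pi-Q_\rho\rho$, where

$$Q_p=\beta+\alpha\psi(\psi-\lambda),\qquad \alpha=\frac{\sigma}{2q-p(\psi^2)},\qquad \lambda=\frac{p(\psi^3)}{p(\psi^2)}. \tag{19}$$

The set $\mathcal P=\{p:p(\psi)=\bar\psi\}$ is compact, and on it $\sigma/(2q)\le\alpha\le\sigma/q$.

### A. Proof of Theorem 3

The mass satisfies

$$\frac{d|\rho|}{ds}=\beta(1-|\rho|)+\alpha\big(\lambda\bar\psi-\rho(\psi^2)\big). \tag{20}$$

For a measure of full support, $\rho(\psi)\rho(\psi^3)>\rho(\psi^2)^2$ by Cauchy–Schwarz, so the last term is positive. This proves that $|\rho_s|>1$ for $s>0$ when $\rho_0=\pi$.

*Limit points are equilibria.* Put $F(p)=\beta H(p)-\sigma\log(2q-p(\psi^2))$, which is bounded below. Since $Q_p$ is bounded, $\rho_s\ge c\pi$ for $s\ge1$, with some $c>0$. So $F(\rho_s)$ is finite and $\gamma=d\pi/d\rho_s$ is bounded. We have $\dot\rho=(\beta\gamma-Q_\rho)\rho$ and $\dot\rho(\psi)=0$. Hence

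$$\frac{dF}{ds}=\dot\rho(\beta-\beta\gamma+\alpha\psi^2)=-\rho\big((Q_\rho-\beta\gamma)^2\big)\le-\frac{\|\dot\rho\|_{TV}^2}{|\rho|}.$$

Thus $\|\dot\rho_s\|_{TV}$ is square integrable. It is also Lipschitz in $s$, so it tends to zero. Every limit point $p$ therefore satisfies $Q_pp=\beta\pi$.

For any such equilibrium, $Q_p>0$ holds $\pi$-almost everywhere. So $Q_p\ge0$ on $E$, and

$$p=\beta Q_p^{-1}\pi+p^0,\qquad p^0\text{ carried by }\{Q_p=0\}. \tag{21}$$

*All equilibria have the same mass.* Let $p,p'$ be equilibria, with functions $Q,Q'$. Since $(p-p')(\psi)=0$ and $\alpha$ increases with $p(\psi^2)$,

$$(p-p')(Q-Q')=(\alpha-\alpha')\,(p-p')(\psi^2)\ge0.$$

By (21), the same quantity equals

$$2\beta-p(Q')-p'(Q)\le\beta\,\pi\Big(2-\frac{Q'}Q-\frac Q{Q'}\Big)\le0.$$

Hence $Q=Q'$. As $\psi$ takes at least two positive values, $\alpha$ and $\lambda$ agree for $p$ and $p'$, and so does $p(\psi^2)$. By (20), the masses agree and exceed one. Call their value $\Lambda$. Compactness gives $|\rho_s|\to\Lambda$.

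*Bounds.* Full support gives $\psi_0\Lambda<p(\psi)=\bar\psi$. Log-convexity of moments gives $\bar\psi/\Lambda\le\lambda$. Finally, $Q_p\ge0$ at a minimum of $\psi$ gives $\lambda\le\psi_0+\beta/(\alpha\psi_0)$. With $\alpha\ge\sigma/(2q)$, these prove (9). ∎

### B. Proof of Theorem 4

Suppose first that $\pi(1/(\psi-\psi_0))<\infty$. Then $\pi(\psi f_y)$ is continuous and increasing on $[0,\psi_0)$ and vanishes at $0$, so $y_c>0$. For $y<y_c$, the measure $p^y$ lies in $\mathcal P$ and has a positive atom. Also

$$p^y(\psi^2)=\psi_0\bar\psi+p^y\big(\psi(\psi-\psi_0)\big)=\psi_0\,\pi\Big(\frac{\psi^2}{\psi-y}\Big).$$

Hence $b(y)=\alpha(p^y)\psi_0y$, which is continuous, strictly increasing and bounded.

Let $\beta=b(y)$ and $Q=\alpha(p^y)(\psi-\psi_0)(\psi-y)$. Then $Qp^y=\beta\pi$ and $Q=\beta+\alpha\psi(\psi-\psi_0-y)$. Integrating $\psi$ against $Qp^y=\beta\pi$ shows that $\lambda(p^y)=\psi_0+y$. So $p^y$ is an equilibrium. Every equilibrium has the same $Q$, which vanishes only at $x_0$. By (21) and the constraint $p(\psi)=\bar\psi$, the equilibrium is unique. This proves (10).

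Conversely, without assuming integrability, let an equilibrium $p$ have an atom at $x_0$. Since $\pi$ has none, $Q_p(x_0)=0$. Thus $Q_p=\alpha(\psi-\psi_0)(\psi-y)$ with $y=\beta/(\alpha\psi_0)>0$. The point $x_0$ is not isolated, so $Q_p\ge0$ forces $y\le\psi_0$.

By (21), $p=p^y$, with the same formulas if $y=\psi_0$. Finiteness of $p$ gives $\pi(1/(\psi-\psi_0))<\infty$, which proves (a). Positivity of the atom gives $y\le y_c$. Hence $\beta=b(y)\le\beta_c$, by monotone convergence if $y=y_c$. ∎

### C. Proof of Theorem 5

We first obtain a bound that is uniform in time. Put $y=Z_t/T$, $\hat y_t=\kappa+p_t(\psi)$ and $R(y)=y-q-q\log(y/q)$. The update changes $H$ by

$$H(\tilde p_t)-H(p_t)=(\hat y_t-\kappa)(y/\hat y_t-1)-\pi(\log W_t).$$

Suppose $y\ge q/2$. Concavity gives $\log W_t\ge\psi\log(y/\hat y_t)$. Since $y/\hat y_t-1\ge\log(y/\hat y_t)$, the change is at most $R(y)-R(\hat y_t)$. On this event $R(y)\le C(y-q)^2$, and $(y-q)^2$ has mean $q/T$.

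The event $y<q/2$ has probability $O(1/T)$. On it, the change is at most $q/2-\log(1-\max\psi)$.

Convexity of $H$ and $H(\pi)=0$ give $H(p_{t+1})\le P_SH(\tilde p_t)$. Altogether,

$$\mathbb EH(p_{t+1})\le\Big(1-\frac\beta T\Big)\Big(\mathbb EH(p_t)-\mathbb E\min(R(\hat y_t),1)+\frac CT\Big).$$

Since $H(p_0)=0$ and $H\ge0$, it follows that

$$\sup_t\mathbb EH(p_t)\le C/\beta,\qquad \mathbb E\min(R(\hat y_U),1)\le C/T.$$

So $H(p_U)$ and $u_U$ are tight.

Restart the clock at $U$, and condition on the event $\{H(p_U)\le\ell,\ |u_U|\le\ell\}$. For large $\ell$ this event has probability at least $1/2$, and it is determined before scan $U$. The conditioning therefore preserves the martingale properties used in Appendix I, and at most doubles the moments of the stationary target and measurement variables. By Lemma 0(c), the proof of Theorem 1 applies along subsequences, with $\mathcal C_0=\{H\le\ell\}$.

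Now let $\ell\to\infty$. Along any subsequence on which $p_U$ converges in law, its limit $\rho_0$ lies in $\mathcal P$ and has full support. Moreover, $p_{U+\lfloor sT\rfloor}$ converges in law to the solution $\rho_s$ of (6) from $\rho_0$.

Since $n/T\to\infty$, the laws of $p_U$ and $p_{U+\lfloor sT\rfloor}$ differ by $o(1)$ in total variation. So $\rho_s$ has the law of $\rho_0$ for every $s$. Letting $s\to\infty$, Theorem 3 gives $|\rho_0|=\Lambda$ almost surely. When $\beta<\beta_c$, Theorem 4 gives $\rho_0=p^y$. Finally, $r_U\to0$ in probability, so $D_{U|U}/T$ has the same limits as $p_U$. ∎

## References

[1] R. Mahler, "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 39, 2003.

[2] B.-N. Vo, S. Singh, and A. Doucet, "Sequential Monte Carlo methods for multi-target filtering with random finite sets," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

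[3] D. E. Clark and J. Bell, "Convergence results for the particle PHD filter," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] A. Johansen, S. Singh, A. Doucet, and B.-N. Vo, "Convergence of the SMC implementation of the PHD filter," *Methodol. Comput. Appl. Probab.*, vol. 8, 2006.

[5] F. Caron, P. Del Moral, M. Pace, and B.-N. Vo, "On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering," arXiv:1009.1845.

[6] M. Whitehouse, N. Whiteley, and L. Rimella, "Consistent and fast inference in compartmental models of epidemics using Poisson approximate likelihoods," arXiv:2205.13602.

[7] R. L. Streit, *Poisson Point Processes: Imaging, Tracking, and Sensing*. Springer, 2010.

[8] S. N. Ethier and T. Nagylaki, "Diffusion approximations of Markov chains with two time scales and applications to population genetics," *Adv. Appl. Probab.*, vol. 12, 1980.

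[9] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[10] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *Proc. ICLR*, 2022.

[11] J. H. Gillespie, "Natural selection for variances in offspring numbers: a new evolutionary principle," *Amer. Naturalist*, vol. 111, 1977.

[12] J. F. C. Kingman, "A simple model for the balance between selection and mutation," *J. Appl. Probab.*, vol. 15, 1978.

[13] S. Dereich and P. Mörters, "Emergence of condensation in Kingman's model of selection and mutation," arXiv:1207.6203.

[14] C. Pouchol and O. Verdier, "Linear inverse problems with nonnegativity constraints: singularity of optimisers," arXiv:2006.15845.

[15] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

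[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[17] D. Helmbold, R. Schapire, Y. Singer, and M. Warmuth, "A comparison of new and old algorithms for a mixture estimation problem," *Machine Learning*, vol. 27, 1997.

[18] R. Mahler, B.-T. Vo, and B.-N. Vo, "CPHD filtering with unknown clutter rate and detection profile," *IEEE Trans. Signal Process.*, vol. 59, 2011.
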